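# Hypothesis Transfer Learning with Surrogate Losses: A Short Proof of the Stability and Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis transfer learning (HTL) adapts a given source predictor to a target task. Aghbalou and Staerman (2023) bounded the stability, the generalization gap and the excess risk of regularized HTL in terms of the target risk of that predictor. We derive their stability bounds, with the same constants, from one classical inequality for strongly convex functions. The inequality is used twice: to place all leave-one-out solutions in a common ball, and to bound their distance from the full solution. The argument needs no Bregman divergence, no optimality equation and no gradient in the Hilbert space. We also recover their rates for five standard losses and improve those for the logistic and softplus losses.

## 1 Introduction

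A learner with few labeled examples often has a predictor trained on a related task, but not the data behind it. *Hypothesis transfer learning* keeps this source hypothesis and fits a regularized correction on the target sample. One wants guarantees that improve as the target risk of the source hypothesis decreases.

*Algorithmic stability* (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002) suits this purpose, and Kuzborskij and Orabona (2013) applied it to HTL with least squares. The same authors later treated smooth losses through Rademacher complexity (Kuzborskij and Orabona, 2017). Aghbalou and Staerman (2023), cited below as [AS], covered convex classification losses whose derivative is controlled only locally. Their proof combines a norm bound with a separate deletion bound adapted from Zhang (2003, 2004). The deletion bound passes through Bregman divergences, an expansion in kernel sections and the first-order optimality condition.

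For globally Lipschitz losses, a shorter argument adds two strong convexity inequalities (Bousquet and Elisseeff, 2002; Shalev-Shwartz and Ben-David, 2014, Chapter 13). Angelopoulos (2026, Proposition 6) gives a leave-one-out bound in which the global Lipschitz constant may depend on the observation. These results do not contain those of [AS]. The exponential and square losses have no such constant, and a worst-case constant on a fixed ball replaces the risk of the source by its largest loss. Mourtada and Rosasco (2022) give a short analysis by exchangeability, but only for ridge regression.

**Contributions.** We show that the Lipschitz argument supplies its own localization. Its basic inequality, applied against the zero objective, puts the full solution and every leave-one-out solution in one ball. The radius of this ball is a symmetric function of the sample, so the local Lipschitz constants at the training points are exchangeable. This yields both stability bounds of [AS] at once. The inequality is classical, and our contribution is this way of using it.

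The whole proof of the main stability results (Propositions 3.1 and 3.2 of [AS]) is in Appendices A and B.1. The generalization and excess risk bounds (their Theorems 4.1 and 4.2) then take a few lines each. We keep their numbering for these four results and use none of their lemmas.

## 2 Background and Preliminaries

### 2.1 Hypothesis Transfer Learning

The target sample $\mathcal D=(Z_1,\dots,Z_n)$, $n\ge2$, consists of i.i.d. pairs $Z_j=(X_j,Y_j)\in\mathcal X_T\times\{-1,1\}$ with law $P_T$. We write $Z=(X,Y)$ for an independent test point and $\mathcal D^{\setminus i}$ for the sample without $Z_i$.

A predictor $h$ has loss $\ell(h,z)=\phi(yh(x))$ at $z=(x,y)$, where $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable. Its average losses under $P_T$, on $\mathcal D$ and on $\mathcal D^{\setminus i}$ are $\mathcal R[h]$, $\widehat{\mathcal R}[h]$ and $\widehat{\mathcal R}^{\setminus i}[h]$. The source hypothesis $h_S$ is fixed, and we set
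$$R=\mathcal R[h_S],\qquad M=\sup_z\ell(h_S,z).$$
As in [AS], measurability is understood throughout.

### 2.2 Algorithmic Stability

**Definition 2.1.** An algorithm $\mathcal A$ has *hypothesis stability* $\beta(n)$ if, for every $i$,
$$\mathbb E\big|\ell(\mathcal A(\mathcal D),Z)-\ell(\mathcal A(\mathcal D^{\setminus i}),Z)\big|\le\beta(n).$$

**Definition 2.2.** It has *pointwise hypothesis stability* $\gamma(n)$ if, for every $i$,
$$\mathbb E\big|\ell(\mathcal A(\mathcal D),Z_i)-\ell(\mathcal A(\mathcal D^{\setminus i}),Z_i)\big|\le\gamma(n).$$

### 2.3 Working Framework

Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $k$, and let $\lambda>0$. Every continuous convex $f:\mathcal H\to\mathbb R$ has a unique regularized minimizer
$$h_f=\operatorname*{arg\,min}_{h\in\mathcal H}\ f(h)+\lambda\|h\|_k^2 .$$
Write $\ell_z(h)=\ell(h_S+h,z)$ and $\ell_j=\ell_{Z_j}$. The algorithm under study is
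$$\mathcal A(\mathcal D)=h_S+h_f,\qquad f=\frac1n\sum_{j=1}^n\ell_j. \tag{2.1}$$
On $\mathcal D^{\setminus i}$ it uses the average of the $n-1$ remaining losses.

## 3 Stability Analysis

The first two assumptions are in force for the rest of the paper. Supremum norms of predictors are taken over $\mathcal X_T$.

**Assumption 1.** $\|h_S\|_\infty<\infty$.

**Assumption 2.** $k(x,x')\le\kappa$ for all $x,x'\in\mathcal X_T$.

Thus $M<\infty$, and $\|h\|_\infty^2\le\kappa\|h\|_k^2$ for $h\in\mathcal H$ by Cauchy–Schwarz. Put $\alpha=\kappa/\lambda$.

### 3.1 Hypothesis Stability

Our one tool is the following comparison. It underlies the Lipschitz arguments cited above and is also standard in optimization (Bonnans and Shapiro, 2000, Chapter 4).

**Lemma 3.1.** *For continuous convex $f,g:\mathcal H\to\mathbb R$,*
$$\|h_f-h_g\|_\infty^2\le\frac\alpha2\Big[(f-g)(h_g)-(f-g)(h_f)\Big].$$

*Proof.* See Appendix A.

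The remaining assumptions concern the largest slope of the loss near the source margin. Define
$$G_t(z)=\sup_{|u|\le t}\big|\phi'(yh_S(x)+u)\big|,\qquad r=\sqrt{\alpha\widehat{\mathcal R}[h_S]},\qquad \rho_i=r\vee\sqrt{\alpha\widehat{\mathcal R}^{\setminus i}[h_S]}.$$
We abbreviate $G=G_r$ and set
$$B_1=\mathbb E[G(Z)G(Z_1)],\qquad B_2=\mathbb E[G(Z_1)^2].$$
Both are finite, since $r\le\sqrt{\alpha M}$.

**Assumption 3.** For every $i$ and all $W,W'\sim P_T$ such that $W,W',\mathcal D^{\setminus i}$ are independent,
$$\mathbb E[G_{\rho_i}(W)G_{\rho_i}(W')]\le\Psi_1(R).$$

**Proposition 3.1.** *Algorithm (2.1) has hypothesis stability $\alpha B_1/n$. In particular, under Assumption 3 one may take*
$$\beta(n)=\frac{\alpha\big(\Psi_1(R)\wedge\|\phi'\|_\infty^2\big)}{n}.$$

*Proof.* See Appendix B.1.

**Remark 3.1 (The radius).** Our radii are those used in the appendix of [AS]. Their main text prints an extra factor $\kappa$. For $\kappa\ge1$ this only strengthens the assumptions, so that version is covered too. For $\kappa<1$ the factor must be read as a misprint, since Theorem 4.1 would otherwise be false (Appendix C).

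### 3.2 Pointwise Hypothesis Stability

At a training point, the product of slopes is replaced by a square.

**Assumption 4.** For every $i$ and every $W\sim P_T$ independent of $\mathcal D^{\setminus i}$,
$$\mathbb E[G_{\rho_i}(W)^2]\le\Psi_2(R).$$

**Proposition 3.2.** *Algorithm (2.1) has pointwise hypothesis stability $\alpha B_2/n$. In particular, under Assumption 4 one may take*
$$\gamma(n)=\frac{\alpha\big(\Psi_2(R)\wedge\|\phi'\|_\infty^2\big)}{n}.$$

*Proof.* See Appendix B.1.

Like the proofs in [AS], these two use the assumptions only for $(W,W')=(Z,Z_i)$ and $W=Z_i$. We need no further property of $\Psi_1$ or $\Psi_2$.

**Remark 3.2 (Normalization).** The deletion bound of [AS, Lemma A.4] holds if the remaining losses keep the weight $1/n$. It can fail if they are averaged with weight $1/(n-1)$ (Appendix C). Our proof covers both conventions, and under the first it halves $\beta(n)$ and $\gamma(n)$.

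### 3.3 Constants for Standard Losses

We consider the five losses of [AS]:

- Mean squared error (MSE): $\phi(x)=(1-x)^2$.
- Squared hinge: $\phi(x)=\max(0,1-x)^2$.
- Exponential: $\phi(x)=e^{-x}$.
- Softplus: $\phi(x)=s\ln(1+e^{(1-x)/s})$, with $s>0$.
- Logistic: $\phi(x)=\ln(1+e^{-x})$, for which we put $s=1$.

For these it is quicker to bound the stability directly than to verify Assumptions 3 and 4.

**Proposition 3.3.** *For these losses one may take $\beta(n)=\alpha c_1/n$ and $\gamma(n)=\alpha c_2/n$, with $c_1,c_2$ as in Table 1. Moreover $c_m\le\Psi_m(R)\wedge\|\phi'\|_\infty^2$ for $m=1,2$, where $\Psi_1,\Psi_2$ are the functions tabulated in [AS].*

*Proof.* See Appendix B.2.

| Loss | $c_1$ | $c_2$ | $\Psi_1(R)$ in [AS] | $\Psi_2(R)$ in [AS] |
|---|---|---|---|---|
| MSE, squared hinge | $8R(1+\alpha)$ | $8R(1+\alpha)$ | $8R(1+4\alpha)$ | $8R(1+4\alpha)$ |
| Exponential | $KR^2$ | $KMR$ | $K'R^2$ | $K'MR$ |
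| Logistic, softplus | $1\wedge (R/s)$ | $1\wedge (R/s)$ | $K'(e^{\sqrt{R/s}}-1)^2$ | $K'(e^{\sqrt{R/s}}-1)$ |

*Table 1. Stability constants, with $K=\exp\big(1+\alpha R+\frac{\alpha M}{n}+\frac{\alpha^2M^2}{8n}\big)$ and $K'=\exp\big(2+2\alpha R+\frac{2\alpha M}{n}+\frac{4\alpha^2M^2}{n-1}\big)$.*

## 4 Generalization Guarantees

### 4.1 Generalization Gap

Stability controls the quantity
$$\mathcal E_{\rm gen}=\Big|\mathbb E\big[\widehat{\mathcal R}[\mathcal A(\mathcal D)]-\mathcal R[\mathcal A(\mathcal D)]\big]\Big|.$$

**Theorem 4.1.** *An algorithm with integrable losses and stabilities $\beta(n),\gamma(n)$ satisfies $\mathcal E_{\rm gen}\le\beta(n)+\gamma(n)$. Under Assumptions 1–4, Algorithm (2.1) satisfies*
$$\mathcal E_{\rm gen}\le\alpha\,\frac{\big(\Psi_1(R)+\Psi_2(R)\big)\wedge\big(2\|\phi'\|_\infty^2\big)}{n}.$$

*Proof.* See Appendix B.3.

For the logistic loss, Table 1 gives $\mathcal E_{\rm gen}\le2\alpha(1\wedge R)/n$. For a good source this is linear in $R$, whereas the bound in [AS] scales as $\sqrt R$.

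### 4.2 Excess Risk

Suppose that $h^*\in\mathcal H$ minimizes $h\mapsto\mathcal R[h_S+h]$, and let
$$\mathcal E_{\rm ex}=\mathbb E\,\mathcal R[\mathcal A(\mathcal D)]-\mathcal R[h_S+h^*].$$

**Theorem 4.2.** *Algorithm (2.1) satisfies*
$$\mathcal E_{\rm ex}\le\beta(n)+\gamma(n)+\lambda\|h^*\|_k^2 .$$
*If $\kappa\le1$ and $M\le1$, then $\mathcal E_{\rm ex}=\mathcal O(\lambda)$ as $n\to\infty$ for each of the following choices, provided it is positive:*

1. *MSE or squared hinge, with $\lambda=\sqrt{R/\sqrt n}$.*
2. *Exponential, with $\lambda=4(\sqrt R\wedge1)/\ln n$ if $nR\ge M^2\ln^2n$, and $\lambda=\ln^2n/\sqrt n$ otherwise.*
3. *Logistic or softplus, with $\lambda=1/\sqrt n$ or with $\lambda=\sqrt{(1\wedge (R/s))/n}$.*

*Proof.* See Appendix B.4, which gives finite-sample bounds.

All these rates appear in [AS] except the last. For small $R$, that one improves their refined rate $1/\sqrt{sn\ln(1/R)}$ to $\sqrt{R/(sn)}$.

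## 5 Conclusion

The stability bounds for HTL with locally controlled losses follow from the same inequality as those for Lipschitz losses. Comparison with the zero objective gives a ball that does not depend on which point is deleted. Comparison of the two empirical objectives gives the displacement, and exchangeability gives both stability parameters.

## A Preliminary Result: Proof of Lemma 3.1

Let $F=f+\lambda\|\cdot\|_k^2$ and $d=\|h_f-h_g\|_k$. For $0<t<1$, minimality and convexity give
$$F(h_f)\le F\big((1-t)h_f+th_g\big)\le(1-t)F(h_f)+tF(h_g)-\lambda t(1-t)d^2 .$$
Rearranging, dividing by $t$ and letting $t\to0$ yields $\lambda d^2\le F(h_g)-F(h_f)$. Add the same inequality with $f$ and $g$ exchanged. The penalties cancel, leaving
$$2\lambda d^2\le(f-g)(h_g)-(f-g)(h_f).$$
Finally, $\|h_f-h_g\|_\infty^2\le\kappa d^2$. ∎

## B Proofs of the Main Results

### B.1 Proof of Propositions 3.1 and 3.2

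Fix $i$, and let $f=\frac1n\sum_j\ell_j$ and $g=\frac1{n-1}\sum_{j\ne i}\ell_j$. With $w_i=\frac1n$ and $w_j=-\frac1{n(n-1)}$ for $j\ne i$,
$$0\le g\le2f,\qquad f-g=\sum_jw_j\ell_j,\qquad\sum_j|w_j|=\frac2n .$$

*Comparison with zero.* The zero objective has regularized minimizer $0$. Lemma 3.1 for the pair $(g,0)$ therefore gives
$$\|h_g\|_\infty^2\le\frac\alpha2\,g(0)\le\alpha f(0)=r^2,$$
and likewise $\|h_f\|_\infty\le r$. Put $\delta=\|h_f-h_g\|_\infty$. By the mean value theorem,
$$|\ell_z(h_f)-\ell_z(h_g)|\le G(z)\,\delta\qquad\text{for every }z. \tag{B.1}$$

*Comparison of $f$ with $g$.* Lemma 3.1 and (B.1) give $\delta^2\le\frac\alpha2\sum_j|w_j|\,G(Z_j)\,\delta$. This bounds $\delta$, and (B.1) becomes
$$|\ell_z(h_f)-\ell_z(h_g)|\le\frac\alpha2\sum_j|w_j|\,G(z)G(Z_j). \tag{B.2}$$

*Expectation.* The radius $r$ is symmetric in $Z_1,\dots,Z_n$. Hence, for every $j$, we have $\mathbb E[G(Z)G(Z_j)]=B_1$, and $\mathbb E[G(Z_i)G(Z_j)]\le B_2$ by Cauchy–Schwarz. Taking $z=Z$ and $z=Z_i$ in (B.2) gives the stabilities $\alpha B_1/n$ and $\alpha B_2/n$. Since $G\le G_{\rho_i}\le\|\phi'\|_\infty$, Assumptions 3 and 4 give $B_m\le\Psi_m(R)\wedge\|\phi'\|_\infty^2$ for $m=1$ and $m=2$ respectively. ∎

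Under the other convention of Remark 3.2, $g=f-\ell_i/n$. The same proof applies with $\sum_j|w_j|=1/n$, and it then also covers $n=1$.

### B.2 Proof of Proposition 3.3

Write $L(z)=\ell(h_S,z)$, so that $0\le L\le M$, $\mathbb EL(Z)=R$ and $\mathbb Er^2=\alpha R$.

**MSE and squared hinge.** Here $|\phi'|=2\sqrt\phi$ and $\phi'$ is $2$-Lipschitz, so
$$G^2\le(2\sqrt L+2r)^2\le8(L+r^2).$$
Thus $\mathbb EG(Z)^2$ and $B_2$ are at most $8R(1+\alpha)$. By Cauchy–Schwarz, so is $B_1$.

**Exponential.** Here $G=Le^r$. Following [AS], we split off one observation:
$$2r\le1+r^2\le1+\frac{\alpha M}n+\frac\alpha n\sum_{j\ge2}L(Z_j).$$
Hoeffding's lemma (1963) states that $\mathbb Ee^{tV}\le e^{t\mathbb EV+t^2M^2/8}$ for $V\in[0,M]$ and real $t$. Applied to each $L(Z_j)$ with $t=\alpha/n$, it gives $\mathbb E[e^{2r}\mid Z,Z_1]\le K$. Therefore $B_1\le KR^2$ and $B_2\le K\,\mathbb EL(Z_1)^2\le KMR$.

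**Logistic and softplus.** The inequality $v/(1+v)\le\ln(1+v)$ for $v\ge0$ gives $|\phi'|\le1\wedge(\phi/s)$. Such self-bounding properties are familiar in stability analysis (see Schliserman and Koren, 2022).

Keep the notation of B.1. Let $T_j$ be the affine tangent to $\ell_j$ at $h_f$:
$$T_j(h)=\ell_j(h_f)+a_jY_j\,(h-h_f)(X_j),\qquad a_j=\phi'\big(Y_j(h_S+h_f)(X_j)\big).$$
The function $\tilde f=g+\sum_jw_jT_j$ is convex and has the same derivative as $f$ at $h_f$, so $h_{\tilde f}=h_f$. Lemma 3.1 for the pair $(\tilde f,g)$ yields
$$\delta\le\frac\alpha2\sum_j|w_j|\,|a_j|.$$
This estimate is of the type found in Zhang (2003) and Steinwart and Christmann (2008, Chapter 5).

By symmetry and minimality, $\mathbb E\ell_j(h_f)=\mathbb Ef(h_f)\le\mathbb Ef(0)=R$. Hence $\mathbb E|a_j|\le1\wedge(R/s)$, and
$$\mathbb E\delta\le\frac\alpha n\big(1\wedge(R/s)\big).$$
Since $\phi$ is $1$-Lipschitz, this bounds both stability parameters.

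**Comparison with [AS].** In the first two rows of Table 1, $\|\phi'\|_\infty=\infty$, and the claim is immediate from $K\le K'$. In the last row $\|\phi'\|_\infty=1$. With $t=R/s$, use $K'\ge2$ together with $t\le(e^{\sqrt t}-1)^2$ and $t\le2(e^{\sqrt t}-1)$. ∎

### B.3 Proof of Theorem 4.1

This is the usual passage from stability to generalization. The predictor $\mathcal A(\mathcal D^{\setminus i})$ is independent of $(Z_i,Z)$, so it has the same expected loss at both points. By the triangle inequality,
$$\big|\mathbb E\ell(\mathcal A(\mathcal D),Z_i)-\mathbb E\ell(\mathcal A(\mathcal D),Z)\big|\le\gamma(n)+\beta(n).$$
Averaging over $i$ proves the first claim. The second follows from Propositions 3.1 and 3.2, because $(a\wedge c)+(b\wedge c)\le(a+b)\wedge2c$. ∎

### B.4 Proof of Theorem 4.2

By minimality,
$$\widehat{\mathcal R}[\mathcal A(\mathcal D)]\le\widehat{\mathcal R}[h_S+h^*]+\lambda\|h^*\|_k^2 .$$
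Taking expectations and applying Theorem 4.1 proves the first claim.

For the rates, it suffices to show that $\beta(n)+\gamma(n)=\mathcal O(\lambda)$. We use Table 1, with $\alpha\le1/\lambda$ and $R\le M\le1$.

**MSE and squared hinge.** Since $\lambda\le1$,
$$\beta(n)+\gamma(n)\le\frac{32R}{\lambda^2n}=\frac{32}{\sqrt n}.$$
This is at most $32\lambda$ once $n\ge R^{-2}$. The bound in [AS] contains the same term $R/(\lambda^2n)$.

**Exponential.** In both regimes, $\beta(n)+\gamma(n)\le2K\alpha R/n$.

If $nR\ge M^2\ln^2n$, then $\alpha M\le\sqrt n/4$ and $\alpha R\le\frac14\sqrt R\ln n$. Hence $K\le4n^{1/4}$, and
$$\beta(n)+\gamma(n)\le2\sqrt R\,n^{-3/4}\ln n=\mathcal O(\sqrt R/\ln n).$$

Otherwise, $\alpha\le\sqrt n/\ln^2n$ and $\alpha R\le n^{-1/2}$. Then $K$ is bounded by an absolute constant, and $\beta(n)+\gamma(n)\le2Kn^{-3/2}=\mathcal O(\lambda)$.

**Logistic and softplus.** For either choice of $\lambda$,
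$$\beta(n)+\gamma(n)\le\frac{2\big(1\wedge(R/s)\big)}{\lambda n}\le2\lambda. \qquad ∎$$

## C Two Examples on the Conventions

These examples justify Remarks 3.1 and 3.2. They are not used in the proofs.

**The radius.** Take the exponential loss, $n=2$, $h_S=0$, $Y=1$ and $X$ uniform on $\{1/2,-1\}$. For large $\alpha$, let $\kappa=\alpha^{-1/2}$, $\lambda=\kappa/\alpha$ and $k(x,x')=\kappa xx'$. With the extra factor $\kappa$, all radii would equal $1$. Assumptions 3 and 4 would then hold with $\Psi_1(R)=\Psi_2(R)=e^2$, and Theorem 4.1 would give $\mathcal E_{\rm gen}\le e^2\alpha$.

With probability $1/4$, both inputs equal $1/2$. The algorithm then returns $x\mapsto ux$, where $u$ minimizes $e^{-u/2}+u^2/\alpha$. Thus $4ue^{u/2}=\alpha$, so $u\le2\ln\alpha$, and the risk is at least $e^u/2=\alpha^2/(32u^2)$. The training error never exceeds $1$. Therefore
$$\mathcal E_{\rm gen}\ge\frac{\alpha^2}{512\ln^2\alpha}-1,$$
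which exceeds $e^2\alpha$ for large $\alpha$.

**The normalization.** Take the squared hinge loss, $k\equiv1$, $\lambda=1$, $n=2$, $Y_1=Y_2=1$, $h_S(X_1)=1$ and $h_S(X_2)=0$. The fitted correction is the constant $1/3$. After deleting $Z_1$ and averaging over the remaining point, it is $1/2$. Lemma A.4 of [AS] would bound this change by a multiple of $|\phi'(4/3)|$, which is $0$.
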